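\documentclass[12pt]{amsart}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Nt}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\overline{\phi}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp entropy and concentration inequalities for a PJMP]{Sharp entropy and concentration inequalities for a degenerate pure jump Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

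\begin{abstract}
We ask how far the Poincar\'e and concentration inequalities of Hodara and Papageorgiou for a pure jump network of $N$ excitatory neurons can be strengthened. We assume that the intensity $\phi$ is positive, nondecreasing, unbounded and doubling, and that some synaptic weight is positive. Their hypothesis $\phi(r)\gtrsim r$ is then necessary and sufficient for the entropy of $P_tf$ to decay exponentially, up to a constant prefactor. The modified log-Sobolev inequality, which is the same decay without a prefactor, depends on the arithmetic of the weights. For equal weights it holds if and only if $\phi(r)\gtrsim r$. For almost every choice of weights it holds if and only if $\phi(r)\gtrsim r\log r/\log\cdots\log r$, with $N-1$ logarithms in the denominator. We also find the threshold $r\log r$ for the log-Sobolev inequality, and the logarithmic asymptotics of the tail of the total potential.
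\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find the limits of the inequalities of Hodara and Papageorgiou \cite{H-P} for a jump process with unbounded rates, derived from the neural model of Galves and L\"ocherbach \cite{G-L}. Assuming that the spiking intensity $\phi$ grows at least linearly, they give a Poincar\'e inequality and an exponential tail bound for the invariant measure $\mu$. It is natural to ask whether the variance can be replaced by the entropy, and whether the tail bound can be improved.

For nondecreasing, unbounded and doubling intensities we show that linear growth is exactly what the semigroup $P_t$ needs in order to satisfy
\[\Ent_\mu(P_tf)\leq Ce^{-ct}\Ent_\mu(f).\]
Our main result is a lower bound which shows that, in general, one cannot take $C=1$. For almost every choice of synaptic weights between $N$ neurons, this is possible if and only if
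\[\liminf_{r\to\infty}\ \frac{\phi(r)}{r\log r}\ \underbrace{\log\cdots\log}_{N-1}r>0.\]
When all the weights are equal, linear growth is enough. For the total potential we prove
\[\log\mu\Big(\sum_{i=1}^Nx^i\geq r\Big)\sim-\frac{r\log\phi(r)}{W},\]
where $W>0$ is the largest total weight that leaves a neuron.

\subsection{the neuroscience framework}

Each neuron carries a membrane potential and emits spikes at a rate that depends on it. A spike resets the potential of the emitting neuron and raises the potentials of its targets by fixed synaptic weights. As in \cite{H-P}, there is no leak between spikes, so the potentials form a pure jump Markov process (PJMP).

The potential of a neuron is therefore the sum of the weights that it has received since its last spike. If these weights are equal, it records only how many spikes have arrived. If they are rationally independent, it also records how many came from each neuron. This extra memory is responsible for the iterated logarithm above.

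\subsection{the model}

Let $N\geq2$, and let $W_{i\to j}\geq0$, $i\neq j$, be weights with
\begin{equation}\label{weights}
W:=\max_i\sum_{j\neq i}W_{i\to j}>0.
\end{equation}
We assume that the intensity $\phi:\R_+\to\R_+$ satisfies
\begin{equation}\label{phi}
\phi\text{ is nondecreasing},\quad \delta:=\phi(0)>0,\quad \lim_{r\to\infty}\phi(r)=\infty,\quad \sup_{r\geq0}\frac{\phi(2r)}{\phi(r)}<\infty.
\end{equation}
Compared with \cite{H-P}, we add monotonicity and doubling, and we drop linear growth. A spike of neuron $i$ sends $x\in\R_+^N$ to $\Delta_ix$, where $(\Delta_ix)^i=0$ and $(\Delta_ix)^j=x^j+W_{i\to j}$ for $j\neq i$. The process $(X_t)$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\,[f(\Delta_ix)-f(x)]
\end{equation}
and semigroup $P_tf(x)=\E^xf(X_t)$. It has a unique invariant probability $\mu$, carried by a countable set $S$ (see Section \ref{secLSI}). We write
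\[|x|=\sum_ix^i,\qquad\|x\|=\max_ix^i,\qquad\bphi(x)=\sum_i\phi(x^i).\]

The letters $c,C$ denote positive constants that depend only on $N$, the weights and $\phi$, and may change from line to line. The notation $\phi(r)\gtrsim g(r)$ means that $\phi(r)\geq cg(r)$ for all large $r$, and $\asymp$ denotes two-sided bounds up to constants. Thus the growth hypothesis of \cite{H-P} is $\phi(r)\gtrsim r$. We use the iterated logarithms
\[\ell_1(r)=\log(e+r),\qquad\ell_{k+1}=\ell_1\circ\ell_k.\]

\subsection{log-Sobolev type inequalities}

Let $\F$ be the set of functions on $S$ that are bounded above and below by positive constants. For $f\in\F$ put $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The carr\'e du champ and the entropy dissipation are
\begin{align*}
\Gamma(f,f)(x)&=\frac12\sum_i\phi(x^i)[f(\Delta_ix)-f(x)]^2,\\
\D(f)&=-\mu(\log f\ \Ge f)=\sum_{x\in S}\sum_i\mu(x)\phi(x^i)\,\Psi\big(f(\Delta_ix),f(x)\big),
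\end{align*}
where $\Psi(b,a)=b\log(b/a)-b+a$. The log-Sobolev inequality and the modified log-Sobolev inequality state, respectively, that for all $f\in\F$
\begin{align}
\Ent_\mu(f)&\leq C\mu\big(\Gamma(\sqrt f,\sqrt f)\big),\tag{LS}\label{LS}\\
\Ent_\mu(f)&\leq C\,\D(f).\tag{MLS}\label{MLS}
\end{align}
Since $\frac{d}{dt}\Ent_\mu(P_tf)=-\D(P_tf)$, the inequality \eqref{MLS} is equivalent to $\Ent_\mu(P_tf)\leq e^{-t/C}\Ent_\mu(f)$; see \cite{B-T} for background. At a fixed time we measure the loss of entropy by
\[\kappa(t)=\inf_f\frac{\Ent_\mu(f)-\Ent_\mu(P_tf)}{\Ent_\mu(f)},\]
the infimum being over nonconstant $f\in\F$. The numerator equals $\mu(\Ent_{P_t}f)$, the entropic analogue of the averaged variance $\mu(\Var_{P_t}f)$ of \cite{H-P}. Like that paper, we study the action of $P_t$ on functions. The process is not reversible, and we do not treat the corresponding inequalities for the adjoint semigroup.

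For bounded potentials, Poincar\'e type inequalities for $P_t$ appear in \cite{H-P2}, and Papageorgiou \cite{Pa} bounds the entropy under $P_t$ by terms of the form $\Gamma(f,f)/f$. The state space is finite there, so the growth of $\phi$ plays no role. For unbounded rates the standard comparison is with birth and death chains, for which see \cite{Mi} and \cite{C-DP-P}. For instance, the Poisson law, which corresponds to a linear death rate, satisfies \eqref{MLS} but not \eqref{LS} (\cite{B-L}, \cite{Wu}). Our first theorem holds for all weights and agrees with this picture, except that it leaves a gap for \eqref{MLS}.

\begin{theorem}\label{thmAll}
Let the PJMP satisfy \eqref{weights}--\eqref{gen}.
\begin{enumerate}
\item[(i)] The Poincar\'e inequality $\Var_\mu(f)\leq C\mu(\Gamma(f,f))$ holds.
\item[(ii)] If $\phi(r)\gtrsim r$, then $\kappa(t)>0$ for all $t>0$, and so $\Ent_\mu(P_tf)\leq Ce^{-ct}\Ent_\mu(f)$. Otherwise $\kappa(t)=0$ for all $t>0$.
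\item[(iii)] If $\phi(r)\gtrsim r\log r/\ell_{N-1}(r)$, then \eqref{MLS} holds.
\item[(iv)] \eqref{LS} holds if and only if $\phi(r)\gtrsim r\log r$.
\end{enumerate}
\end{theorem}

Part (i) is in \cite{H-P} when $\phi(r)\gtrsim r$. We list it for comparison, and we need a weighted form of it as a tool.

We close the gap between (ii) and (iii) for the following class of weights. A \emph{population network} is one whose neurons are partitioned into nonempty sets $\Pop_1,\dots,\Pop_d$ with
\[W_{i\to j}=w_{a,j}\qquad\text{for } i\in\Pop_a,\ i\neq j,\]
where, for each $j$, the numbers $w_{1,j},\dots,w_{d,j}$ are positive and linearly independent over $\mathbb Q$. (If $\Pop_a=\{j\}$, then $w_{a,j}$ is not used and may be chosen freely.) If $s$ is the size of the smallest population, the \emph{depth} of the network is
\[m=N-\max\{s-1,1\}.\]
Equal positive weights give a single population, and $m=1$. Lebesgue almost every matrix of nonnegative weights gives $N$ populations of size one, and $m=N-1$.

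\begin{theorem}\label{thmMain}
Let the PJMP satisfy \eqref{weights}--\eqref{gen} on a population network of depth $m$. Then \eqref{MLS} holds if and only if
\[\phi(r)\gtrsim\frac{r\log r}{\ell_m(r)}.\]
\end{theorem}

In particular, an arbitrarily small change of the weights can destroy the inequality.

\begin{cor}
Let $N\geq3$ and $\phi(r)=\delta+\gamma r$ with $\delta,\gamma>0$. Then \eqref{MLS} holds for equal positive weights, and fails for almost every matrix of nonnegative weights.
\end{cor}

The next theorem gives the exact size of this failure.

\begin{theorem}\label{thmTime}
Let the PJMP satisfy \eqref{weights}--\eqref{gen} on a population network of depth $m$, with $\phi(r)\asymp1+r$. Then
\[\kappa(t)\asymp t\,\frac{\ell_m(1/t)}{\ell_1(1/t)},\qquad0<t\leq1.\]
\end{theorem}

The weaker inequality in which $\mu(\Gamma(f,f)/f)$ replaces $\D(f)$, in the spirit of \cite{B-L} and \cite{Pa}, does not detect this effect. It holds for all weights once $\phi(r)\gtrsim r$ (Proposition \ref{propBL}).

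The mechanism is the following. A potential of size $r$ is built by a burst of about $r$ unlikely spikes, and carries an entropy of order $r\log r$. The time reversed process undoes these spikes at rate $\phi(r)$, and dissipates about $\log r$ with each one. The burst also charges other neurons, whose spikes then become likely. In a network of depth $m$, a configuration can certify that the burst was followed by $m-1$ likely spikes. These have to be undone first, and each of them replaces the guaranteed dissipation per jump by its logarithm.

The closest phenomenon that we know of concerns finite reversible chains with a small parameter $1/M$. Caputo, Chen, Gu and Polyanskiy \cite{C-C-G-P} construct kernels for which $n+1$ steps contract entropy arbitrarily better than $n$ steps. They also analyse a three-state chain, adapted from M\"unch \cite{Mu}, in whose modified log-Sobolev constant the ratio $\log\log M/\log M$ appears. This is the ratio that we find at depth two. We do not use their results.

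\subsection{concentration inequalities}

In \cite{H-P} the tail of the total potential is bounded by $Ce^{-cr}$, and faster speeds $e^{-cr^p}$, $1<p\leq2$, are discussed in connection with log-Sobolev type inequalities. For linear intensities, in a version of the model with relaxation, Baccelli and Taillefumier \cite{Ba-T} use exponential Lyapunov functions to show that all exponential moments are finite. Optimizing such a function, and matching it with a lower bound, gives the exact rate.

\begin{theorem}\label{thmTail}
Let the PJMP satisfy \eqref{weights}--\eqref{gen}. Then
\[\lim_{r\to\infty}\frac{\log\mu(|x|\geq r)}{r\log\phi(r)}=-\frac1W.\]
In particular, no bound $\mu(|x|\geq r)\leq Ce^{-cr^p}$ with $p>1$ holds.
\end{theorem}

This applies even when \eqref{LS} holds. There is no conflict with the Herbst argument, because the carr\'e du champ of $|x|$ is unbounded.

The paper is arranged as follows. Section \ref{secLSI} contains the basic estimates on $\mu$ and proves parts (i) and (iv) of Theorem \ref{thmAll}. Section \ref{secSuff} proves the sufficient conditions for entropy decay, and Section \ref{secLow} proves that they cannot be improved. Theorem \ref{thmTail} is deduced in Section \ref{secTail}.

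\section{proof of the Poincar\'e and log-Sobolev inequalities}\label{secLSI}

By \eqref{phi}, $\phi$ grows at most polynomially, and $\phi(ar+b)\asymp\phi(r)$ for fixed $a>0$ and $b\geq0$. We also have
\[\phi(\|x\|)\leq\bphi(x)\leq N\phi(\|x\|),\qquad\|\Delta_ix\|\leq\|x\|+W.\]
The functions $\ell_k$ are increasing, concave and at least $1$. They satisfy $\ell_{k+1}\leq2\ell_k$, and $\ell_k((r+a)^2)\asymp\ell_k(r)$ for fixed $k$ and $a\geq0$. We use these facts without comment.

Let $K$ be the kernel of the spike chain, which moves from $x$ to $\Delta_ix$ with probability $\phi(x^i)/\bphi(x)$. For a word $\omega=\omega_1\dots\omega_n$ in the letters $1,\dots,N$ and a configuration $y$, put $y_0=y$, $y_l=\Delta_{\omega_l}y_{l-1}$ and $\Delta_\omega y=y_n$. Starting from $y$, the first $n$ spikes spell $\omega$ with probability
\begin{equation}\label{word}
p(y,\omega)=\prod_{l=1}^n\frac{\phi(y_{l-1}^{\omega_l})}{\bphi(y_{l-1})}.
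\end{equation}
If $\omega$ contains every letter, then $\Delta_\omega y$ does not depend on $y$: its $j$th coordinate is the sum of $W_{\omega_l\to j}$ over the positions $l$ after the last occurrence of $j$. Let $S$ be the set of configurations obtained in this way, and let $o\in S$ correspond to the word $12\dots N$. The set $S$ is closed and irreducible for $K$.

The first lemma borrows from \cite{H-P} the idea of letting the neurons spike in decreasing order of potential.

\begin{Lemma}\label{lemDoeblin}
From any $x\in\R_+^N$, with probability at least $c$, every neuron spikes during the first $2N$ steps of the spike chain and these steps end at $o$.
\end{Lemma}

\begin{proof}
In each of the first $N$ steps, choose a neuron of highest potential $z$ among those that have not yet spiked. Those that have spiked have potential at most $NW$. So the chosen neuron is the next to spike with probability at least
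\[\frac{\phi(z)}{N\phi(z)+N\phi(NW)}\geq c.\]
After these steps all potentials are at most $NW$, and the word $12\dots N$ follows with probability at least $c$.
\end{proof}

It follows that $K$ has a unique invariant probability $\nu$, which charges exactly the points of $S$. The process does not explode, and its unique invariant probability is given by
\[\bphi(x)\mu(x)=Z\nu(x),\qquad Z=\mu(\bphi)<\infty.\]
In particular $\mu\leq C\nu$. Since $Z<\infty$, dominated convergence justifies the usual formulas for the derivatives of $\Var_\mu(P_tf)$ and $\Ent_\mu(P_tf)$ when $f\in\F$.

Let $(Y_n)_{n\in\mathbb Z}$ be the stationary spike chain, and let $\xi_n$ be the neuron that spikes at step $n$, so that $Y_n=\Delta_{\xi_n}Y_{n-1}$. By Lemma \ref{lemDoeblin}, almost surely every neuron has spiked before step $0$. We have
\[\mu(\Gamma(f,f))=\frac Z2\,\E\big(f(Y_0)-f(Y_{-1})\big)^2,\qquad\D(f)=Z\,\E\Psi\big(f(Y_0),f(Y_{-1})\big).\]

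\begin{Lemma}\label{lemPoin}
Every $g:S\to\R$ satisfies $\nu((g-g(o))^2)\leq C\mu(\Gamma(g,g))$. If $f\in\F$ and $\mu(f)=1$, then
\begin{equation}\label{hell}
\nu\big((\sqrt f-1)^2\big)\leq C\mu\big(\Gamma(\sqrt f,\sqrt f)\big)\leq C\D(f).
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma \ref{lemDoeblin} and the Cauchy--Schwarz inequality,
\[c\,\nu\big((g-g(o))^2\big)\leq\E\big(g(Y_{2N})-g(Y_0)\big)^2\leq4N^2\,\E\big(g(Y_0)-g(Y_{-1})\big)^2.\]
For $g=\sqrt f$ we have $\|g\|_{L^2(\mu)}=1$, so $|1-g(o)|\leq\|g-g(o)\|_{L^2(\mu)}$. Since $\mu\leq C\nu$, this gives the first inequality in \eqref{hell}. The second follows from $\Psi(b,a)\geq(\sqrt b-\sqrt a)^2$.
\end{proof}

Next we bound the invariant measure from above with a Lyapunov function, and from below with a single trajectory.

\begin{Lemma}\label{lemLyap}
For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all large $r$,
\[\nu(|x|\geq r)\leq2\exp\Big(-\frac{(1-\eta)r-W}{W}\big(\log\phi(r)-C_\eta\big)\Big).\]
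\end{Lemma}

\begin{proof}
Let $A=N\sup_z\phi(z)e^{-z}<\infty$, and define $\lambda$ by $2Ae^{\lambda W}=\phi(\eta r/N)$. Then $\lambda W\geq\log\phi(r)-C_\eta$, and $\lambda\geq1$ for large $r$. For $V(x)=e^{\lambda|x|}$ we have
\[KV(x)\leq V(x)\sum_i\frac{\phi(x^i)}{\bphi(x)}e^{\lambda(W-x^i)}\leq V(x)\frac{Ae^{\lambda W}}{\phi(|x|/N)}.\]
This is at most $V(x)/2$ if $|x|\geq\eta r$. Otherwise $KV(x)\leq b:=e^{\lambda(\eta r+W)}$. Hence $K^nV\leq2^{-n}V+2b$, and invariance gives $\nu(V\wedge M)\leq\nu((2^{-n}V+2b)\wedge M)$ for all $M$. Letting $n\to\infty$ and then $M\to\infty$, we get $\nu(V)\leq2b$. Markov's inequality finishes the proof.
\end{proof}

Put $h(r)=(1+r)\ell_1(\phi(r))$. The lemma implies
\begin{equation}\label{tail}
\mu(\|x\|\geq r)+\nu(\|x\|\geq r)\leq Ce^{-ch(r)},\qquad r\geq0.
\end{equation}

\begin{Lemma}\label{lemPoint}
For every word $\omega$ of length $n\geq1$,
\begin{equation}\label{lowword}
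p(o,\omega)\geq\big(c/\phi(n)\big)^n,\qquad\mu(\Delta_\omega o)\geq\big(c/\phi(n)\big)^{n+1}.
\end{equation}
Moreover, $\log(1/\mu(x))\leq Ch(\|x\|)$ for every $x\in S$.
\end{Lemma}

\begin{proof}
Along the trajectory from $o$ all potentials are at most $(N+n)W$, so $\bphi\leq C\phi(n)$. Together with $\nu(\Delta_\omega o)\geq\nu(o)p(o,\omega)$, this gives \eqref{lowword}.

Now represent $x\in S$ by a word that contains every letter. Keep the last occurrence of each letter, and keep each position that contributes a positive weight to some coordinate of $x$. Deleting the other positions does not change $x$. At most $N+|x|/w$ positions remain, where $w$ is the smallest positive weight, and we apply \eqref{lowword} to the remaining word.
\end{proof}

Let $u(a)=a\one_{\{a\geq2\}}$. For $a\geq0$ we have $u(a)\leq12(\sqrt a-1)^2$ and $\Psi(a,1)\leq6(\sqrt a-1)^2+u(a)\log a$. So for $f\in\F$ with $\mu(f)=1$,
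\begin{equation}\label{split}
\Ent_\mu(f)\leq6\mu\big((\sqrt f-1)^2\big)+\mu\big(u(f)\log f\big).
\end{equation}
Such a function satisfies $f(x)\leq1/\mu(x)$, and Lemma \ref{lemPoint} gives
\begin{equation}\label{logf}
\log f(x)\leq C(1+\|x\|)\,\ell_1(\|x\|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmAll} (i) and (iv)]
Part (i) follows from Lemma \ref{lemPoin} and $\mu\leq C\nu$.

If $\phi(r)\gtrsim r\log r$, then \eqref{logf} gives $\log f\leq C\bphi$. The right hand side of \eqref{split} is then at most $C\nu((\sqrt f-1)^2)$, and \eqref{LS} follows from \eqref{hell} and homogeneity.

Conversely, apply \eqref{LS} to $\one_{\{x\}}+\varepsilon$ and let $\varepsilon\to0$. Since $\mu(\Gamma(\one_{\{x\}},\one_{\{x\}}))\leq Z\nu(x)$, we obtain $\log(1/\mu(x))\leq C\bphi(x)$. Repeated spikes of a neuron with a positive outgoing weight show that
\begin{equation}\label{dense}
\text{for every large $r$ there is $x\in S$ with } r-W\leq\|x\|\leq r.
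\end{equation}
So \eqref{tail} yields $\phi(r)\gtrsim h(r)$. This implies $\phi(r)\gtrsim r$, and then $\phi(r)\gtrsim h(r)\gtrsim r\log r$.
\end{proof}

We close the section with two facts for later use. First, the entropy inequality $\mu(fg)\leq\Ent_\mu(f)+\mu(f)\log\mu(e^g)$, with $g=\one_A\log(1/\mu(A))$, gives
\begin{equation}\label{entlow}
\Ent_\mu(f)\geq\mu(f\one_A)\log\frac1{\mu(A)}-\mu(f)\log2
\end{equation}
for nonempty $A\subset S$ and bounded $f\geq0$.

Second, let $X$ be stationary. Given $X_t=x$, its path read backwards is a Markov process $X^*$ started at $x$. This process has the same holding rates as $X$, and its jumps are reversals of jumps of $X$. Thus $X^*$ leaves $y$ at a rate which is at most $\bphi(y)$, and which is at least $\phi(\|y\|)$ if $y\neq0$. Each jump of $X^*$ lowers $\|\cdot\|$ by at most $W$.

\section{proof of the entropy decay inequalities}\label{secSuff}

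Call a spike \emph{low} if the potential of the spiking neuron, just before the spike, is at most $2NW$. If a neuron spikes twice, at most $2N$ steps apart, then the second spike is low. Let $\Lambda_n$ be the event that the spike at step $n$ is low. Such spikes are unlikely in high configurations:
\begin{equation}\label{unlikely}
\PP(\Lambda_0\mid Y_{-1})\leq C/\bphi(Y_{-1}).
\end{equation}
We need to know how far back one has to look in order to find one. For $1\leq m\leq N-1$, consider the property
\begin{equation}\tag{$L_m$}
\PP(\Lambda_0\cup\dots\cup\Lambda_{1-m}\mid Y_0=x)\geq c\qquad\text{for all $x\in S$ with }\|x\|>NW.
\end{equation}

\begin{Lemma}\label{lemDepth}
Every network satisfies $(L_{N-1})$. A population network of depth $m$ satisfies $(L_m)$.
\end{Lemma}

\begin{proof}
If $\|Y_0\|>NW$, then some neuron is missing from $\xi_{1-N},\dots,\xi_0$. Another neuron must appear twice. Its second spike is low and is among the last $N-1$ spikes. This proves $(L_{N-1})$, and also the second claim when $s=1$.

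Let $s\geq2$, so that $m=N-s+1$. Call a word of length $2N+1$ \emph{good} if one of its last $m$ letters also occurs at an earlier position, and \emph{bad} otherwise. If $\xi_{-2N}\dots\xi_0$ is good, then one of the last $m$ spikes is low.

Let $\omega$ be bad. Its last $m$ letters are distinct, and each occurs only once in $\omega$. Some other letter $j$ occurs at least three times. Let $l_1<l_2<l_3$ be three successive occurrences of it. Only $s-1$ neurons are missing from the last $m$ positions, so some neuron $i$ in the population of $j$ occupies one of them, say $l_4>l_3$. Let $\omega'$ be obtained by changing the letter at $l_2$ from $j$ to $i$. Then $\omega'$ is good.

Compare the trajectories $(y_l)$ and $(y_l')$ of $\omega$ and $\omega'$ from the same configuration $y$. Since $i$ and $j$ belong to one population, all the other neurons have the same potentials in both. The potentials of $j$ can differ only for $l_2\leq l<l_3$, and there both are at most $2NW$. The potentials of $i$ can differ only for $l_2\leq l<l_4$, and there the one for $\omega'$ is smaller. Hence
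\[\Delta_{\omega'}y=\Delta_\omega y,\qquad\bphi(y_l')\leq\bphi(y_l)+\phi(2NW)\leq C\bphi(y_l).\]
The numerators in \eqref{word} can differ only at $l_2$, $l_3$ and $l_4$. Their product over these positions is at most $\phi(2NW)^2\phi(y^i+2NW)$ for $\omega$. It is at least $\delta^2\phi(y^i)$ for $\omega'$, because $i$ does not spike before $l_2$. Therefore $p(y,\omega)\leq Cp(y,\omega')$, uniformly in $y$.

Multiply by $\nu(y)$ and sum over all $y$ and all bad $\omega$ with $\Delta_\omega y=x$. There are only $N^{2N+1}$ words, so
\[\PP(\xi_{-2N}\dots\xi_0\text{ is bad},\ Y_0=x)\leq C\,\PP(\xi_{-2N}\dots\xi_0\text{ is good},\ Y_0=x).\]
This proves $(L_m)$.
\end{proof}

The second ingredient is a truncated form of Young's inequality.

\begin{Lemma}\label{lemYoung}
For $a,b>0$, $\theta\geq0$ and $0<\tau\leq1$,
\[u(b)\min\{\theta,\tau\log b\}\leq2\Psi(b,a)+2\tau u(b)+u(a)(e^\theta-1)\one_{\{b\leq a^2\}}.\]
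\end{Lemma}

\begin{proof}
If $b<4$, the left hand side is at most $2\tau u(b)$. If $b\geq4$ and $b>a^2$, then $b\log b\leq2b\log(b/a)\leq2\Psi(b,a)+2b$, and we multiply by $\tau$. If $4\leq b\leq a^2$, then $u(a)=a$, and we use Young's inequality $b\theta\leq\Psi(b,a)+a(e^\theta-1)$.
\end{proof}

\subsection{modified log-Sobolev inequality for the invariant measure}

We now carry the dissipation produced by a low spike forward along the chain. Each step costs one logarithm.

\begin{Lemma}\label{lemIter}
Suppose that $\phi(r)\gtrsim r$ and that $(L_m)$ holds. Let $f\in\F$ with $\mu(f)=1$, and put $v(x)=\min\{\|x\|,f(x)\}$. Then
\[\nu\big(u(f)\,\ell_m(v)\big)\leq C\D(f).\]
\end{Lemma}

\begin{proof}
By \eqref{hell}, $\nu(u(f))\leq C\D(f)$. Write $F_n=f(Y_n)$ and $v_n=v(Y_n)$, and put
\[U_k=\E\big[u(F_0)\,\ell_k(v_0)\,\one_{\Lambda_{1-k}}\big],\qquad1\leq k\leq m.\]
When $F_0\geq2$ we have $\ell_k(v_0)\leq C\log F_0$. So Lemma \ref{lemYoung}, with $b=F_0$, $a=F_{-1}$, $\theta=\ell_k(v_0)$ and $\tau=1$, gives
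\begin{equation}\label{step}
U_k\leq C\D(f)+C\,\E\big[u(F_{-1})\,e^{\ell_k(v_0)}\,\one_{\{F_0\leq F_{-1}^2\}}\one_{\Lambda_{1-k}}\big].
\end{equation}
For $k=1$ we have $e^{\ell_1(v_0)}\leq e+W+\|Y_{-1}\|\leq C\bphi(Y_{-1})$. By \eqref{unlikely}, the expectation in \eqref{step} is at most $C\nu(u(f))$. Thus $U_1\leq C\D(f)$.

For $k\geq2$, on the event $\{F_0\leq F_{-1}^2\}$ we have
\begin{equation}\label{vstep}
v_0\leq\min\{\|Y_{-1}\|+W,\,F_{-1}^2\}\leq(v_{-1}+W+1)^2.
\end{equation}
So $e^{\ell_k(v_0)}=e+\ell_{k-1}(v_0)\leq C\ell_{k-1}(v_{-1})$ there. By stationarity, the expectation in \eqref{step} is at most $CU_{k-1}$. By induction, $U_k\leq C\D(f)$ for all $k\leq m$.

Finally, $\ell_m\leq C\ell_k$ for $k\leq m$, so $(L_m)$ gives
\[\nu\big(u(f)\ell_m(v)\one_{\{\|x\|>NW\}}\big)\leq C(U_1+\dots+U_m).\]
On $\{\|x\|\leq NW\}$ the function $\ell_m(v)$ is bounded, and this set contributes at most $C\nu(u(f))$.
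\end{proof}

For $0\leq R\leq\infty$ define
\[\Theta(R)=\sup_{r\in\R_+,\ r\leq R}\frac{(1+r)\,\ell_1(r)}{\phi(r)\,\ell_m(r)},\]
so that $\Theta(R)\geq\Theta(0)>0$.

\begin{proposition}\label{propMLS}
Suppose that $\phi(r)\gtrsim r$ and that $(L_m)$ holds. For all $R\leq\infty$ and all $f\in\F$ with $\mu(f)=1$,
\[\Ent_\mu(f)\leq C\,\Theta(R)\,\D(f)+\mu\big(u(f)\log f\ \one_{\{\|x\|>R\}}\big).\]
\end{proposition}

\begin{proof}
At every $x\in S$ we have
\begin{equation}\label{pointwise}
\log f(x)\leq C(1+\|x\|)\frac{\ell_1(\|x\|)}{\ell_m(\|x\|)}\,\ell_m(v(x)).
\end{equation}
Indeed, if $f(x)\geq\|x\|$ this is \eqref{logf}, and otherwise $\log f(x)\leq\|x\|$. So $\log f\leq C\Theta(R)\,\bphi\,\ell_m(v)$ on $\{\|x\|\leq R\}$. Insert this in \eqref{split}, and use $\bphi\mu=Z\nu$, Lemma \ref{lemIter} and \eqref{hell}.
\end{proof}

If $\phi(r)\gtrsim r\log r/\ell_m(r)$, then $\phi(r)\gtrsim r$ and $\Theta(\infty)<\infty$. Thus Lemma \ref{lemDepth} and the case $R=\infty$ of the proposition prove Theorem \ref{thmAll} (iii) and the sufficiency in Theorem \ref{thmMain}.

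For the larger energy $\Gamma(f,f)/f$, each step costs only a root.

\begin{proposition}\label{propBL}
Let the PJMP satisfy \eqref{weights}--\eqref{gen}, with $\phi(r)\gtrsim r$. Then $\Ent_\mu(f)\leq C\mu(\Gamma(f,f)/f)$ for all $f\in\F$.
\end{proposition}

\begin{proof}
Let $\mu(f)=1$ and $\D'(f)=2\mu(\Gamma(f,f)/f)$. Since $\Psi(b,a)\leq(b-a)^2/a$, we have $\D(f)\leq\D'(f)$. For $0\leq\theta\leq\sqrt b$,
\[u(b)\theta\leq(b-a)^2/a+2u(b)+u(a)\theta^2\one_{\{b\leq a^2\}}.\]
This is clear if $b<4$. If $b\geq4$, use $b^2/a\leq(b-a)^2/a+2b$, together with $b\theta\leq b^2/a$ when $b>a^2$, and $b\theta\leq b^2/a+a\theta^2$ when $b\leq a^2$.

Now run the proof of Lemma \ref{lemIter} with $m=N-1$, with this inequality in place of Lemma \ref{lemYoung}, and with $\rho_k(v)=(1+v)^{4^{-k}}$ in place of $\ell_k(v)$. The three bounds that the proof needs are available: $\rho_k(v_0)\leq\sqrt{F_0}$ when $F_0\geq2$; $\rho_1(v_0)^2\leq C\bphi(Y_{-1})$; and $\rho_k(v_0)^2\leq C\rho_{k-1}(v_{-1})$ under \eqref{vstep}. Since $\ell_1\leq C\rho_{N-1}$, we obtain $\nu(u(f)\ell_1(v))\leq C\D'(f)$. The bound \eqref{pointwise} does not use $(L_m)$, and with $m=1$ it gives $\log f\leq C\bphi\,\ell_1(v)$. We conclude by \eqref{split} and \eqref{hell}.
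\end{proof}

\subsection{entropy decay for the semigroup}

Over a time interval of positive length, very high configurations can be treated directly. Let $X$ be stationary, let $\Nt_t$ be the number of spikes in $[0,t]$, and put
\begin{equation}\label{J}
J_t(f)=\Ent_\mu(f)-\Ent_\mu(P_tf)=\E\Psi\big(f(X_t),P_tf(X_0)\big).
\end{equation}

\begin{Lemma}\label{lemHigh}
Suppose that $\phi(r)\gtrsim r$. There is $C_1$ such that, for $0<t\leq1$ and $f\in\F$ with $\mu(f)=1$,
\[t\,\mu\big(u(f)\log f\ \one_{\{\|x\|>C_1t^{-2}\}}\big)\leq CJ_t(f).\]
\end{Lemma}

\begin{proof}
A) By \eqref{J}, the bound $\Psi(b,a)\geq(\sqrt b-\sqrt a)^2$ and the Poincar\'e inequality,
\[J_t(f)\geq\E\Var\big(\sqrt f(X_t)\mid X_0\big)=\Var_\mu(\sqrt f)-\Var_\mu(P_t\sqrt f)\geq ct\Var_\mu(\sqrt f).\]
Also $\mu((\sqrt f-1)^2)=2(1-\mu(\sqrt f))\leq2\Var_\mu(\sqrt f)$. The function $(\sqrt a-1)^2$ is convex and dominates $u(a)/12$, so Jensen's inequality gives
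\begin{equation}\label{defect}
t\mu(u(f))+t\mu(u(P_tf))\leq CJ_t(f).
\end{equation}

B) Let $\Nt_t'$ be the number of low spikes in $[0,t]$, and put $\theta=\frac12\log(\Nt_t'!)$. Low spikes occur at total rate at most $\beta=N\phi(2NW)$. Given $X_0$, the variable $\Nt_t'$ is therefore dominated by a Poisson variable of mean $\beta t$, and
\begin{equation}\label{expmom}
\E(e^\theta-1\mid X_0)\leq\sum_{n\geq2}\frac{(\beta t)^n}{\sqrt{n!}}\leq Ct.
\end{equation}

C) Condition on $X_t=x$, where $r=\|x\|>C_1t^{-2}$. Then $rt\geq\sqrt{C_1r}\geq C_1$. Until it has made $r/(2W)$ jumps, the reversed process $X^*$ jumps at rate at least $\phi(r/2)\geq cr$. If $C_1$ is large, comparison with a Poisson process shows that $\Nt_t\geq crt$ with conditional probability at least $1/2$. Among any $N+1$ consecutive spikes one is low, so $\Nt_t'\geq\lfloor\Nt_t/(N+1)\rfloor$. On this event, for $C_1$ large, \eqref{logf} gives
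\[\theta\geq c\,rt\log(rt)\geq c\,t\,r\log r\geq c\,t\log f(x).\]

Now apply Lemma \ref{lemYoung} with $b=f(X_t)$, $a=P_tf(X_0)$ and $\tau=t$, and take expectations. By C), the left hand side is at least $c$ times the quantity to be bounded. By \eqref{J}, \eqref{defect} and \eqref{expmom}, the right hand side is at most $CJ_t(f)$.
\end{proof}

\begin{proposition}\label{propKappa}
If $\phi(r)\gtrsim r$ and $(L_m)$ holds, then $\kappa(t)\geq ct\,\ell_m(1/t)/\ell_1(1/t)$ for $0<t\leq1$.
\end{proposition}

\begin{proof}
Put $\Theta=\Theta(C_1t^{-2})$. By concavity, $\ell_1/\ell_m$ is nondecreasing, so $\Theta\leq C\ell_1(1/t)/\ell_m(1/t)$. Proposition \ref{propMLS}, Lemma \ref{lemHigh} and homogeneity give
\[\Ent_\mu(f)\leq C\Theta\,\D(f)+Ct^{-1}J_t(f),\qquad f\in\F.\]
Apply this to $P_\sigma f$ and integrate over $\sigma\in[0,t]$. The function $H(\sigma)=\Ent_\mu(P_\sigma f)$ is nonincreasing, so
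\[tH(2t)\leq C\Theta\,\big(H(0)-H(2t)\big).\]
Since $t/\Theta$ is bounded, this gives $\kappa(2t)\geq ct/\Theta$. It remains to replace $t$ by $t/2$.
\end{proof}

The function $\kappa$ is nondecreasing and $1-\kappa$ is submultiplicative. With Lemma \ref{lemDepth}, the proposition therefore proves the first half of Theorem \ref{thmAll} (ii), and the lower bound on $\kappa$ in Theorem \ref{thmTime}.

\section{proof of the optimality of the growth conditions}\label{secLow}

\subsection{necessity of linear growth}

The next lemma completes the proof of Theorem \ref{thmAll}.

\begin{Lemma}\label{lemLinear}
If $\liminf_{r\to\infty}\phi(r)/r=0$, then $\kappa(t)=0$ for all $t>0$.
\end{Lemma}

\begin{proof}
Fix $t$. For large $r$ choose $x$ as in \eqref{dense}, and put $f=\one_{\{x\}}/\mu(x)$. By Lemma \ref{lemPoint}, $\Ent_\mu(f)\leq Ch(r)$. The probability measure $(P_tf)\mu$ is the law of $X_t^*$ started at $x$.

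To reach $\{\|y\|<r/2\}$, the process $X^*$ has to make at least $r/(2W)-1$ jumps from configurations with $\|y\|\leq r$. The expected number of such jumps in $[0,t]$ is at most $tN\phi(r)$. So there are arbitrarily large $r$ for which $\|X_t^*\|\geq r/2$ with probability at least $1/2$. For these $r$, \eqref{entlow} and \eqref{tail} give $\Ent_\mu(P_tf)\geq ch(r)$.

Approximating $f$ by $f+\varepsilon\in\F$, we conclude that $1-\kappa(t)\geq c$, with $c$ independent of $t$. Hence $c\leq1-\kappa(nt)\leq(1-\kappa(t))^n$ for every $n$, and $\kappa(t)=0$.
\end{proof}

\subsection{the lower bound for population networks}

We construct functions that grow along a burst of $k$ spikes followed by $m-1$ likely spikes.

\begin{proposition}\label{propTest}
Consider a population network of depth $m$, with $\phi(r)\gtrsim r$. For every large integer $k$ there is $f\in\F$ such that $|\log f|\leq Ck\log k$, $\nu(f)\leq C$ and
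\[\D(f)\leq C,\qquad\Ent_\mu(f)\geq c\,\frac{k\log k}{\phi(k)\,\ell_m(k)}-C.\]
\end{proposition}

\begin{proof}
A) \emph{The pattern.} Let $\Pop$ be a population of size $s$. Choose a neuron $j$, inside $\Pop$ if $s\geq2$ and outside $\Pop$ if $s=1$. There are $m-1$ neurons outside $\Pop\cup\{j\}$; call them $i_1,\dots,i_{m-1}$. Put $n=k+m-1$ and
\[T_0=\{j\},\qquad T_1=\dots=T_k=\Pop\setminus\{j\},\qquad T_{k+q}=\{i_q\}\quad(1\leq q\leq m-1).\]
For $0\leq l\leq n$ consider the event
\[E_l=\{\xi_{-l}\in T_0,\ \xi_{1-l}\in T_1,\ \dots,\ \xi_0\in T_l\}.\]

These events can be read from $Y_0$. Indeed, by rational independence, $Y_0^i$ determines how many spikes each population has emitted since the last spike of $i$. In particular it determines the step of that last spike. The event $E_l$ occurs exactly when the following three conditions hold:
\begin{itemize}
\item the last spike of $j$ was at step $-l$;
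\item the population $\Pop$ has emitted exactly $\min\{l,k\}$ spikes since then;
\item the last spike of $i_q$ was at step $k+q-l$, for each $1\leq q\leq l-k$.
\end{itemize}
So there are disjoint sets $A_0,\dots,A_n\subset S$ with $E_l=\{Y_0\in A_l\}$ almost surely. Consequently, almost surely,
\begin{equation}\label{entry}
\{Y_0\in A_l\}=\{Y_{-1}\in A_{l-1},\ \xi_0\in T_l\},\qquad1\leq l\leq n.
\end{equation}

B) \emph{The probabilities.} The numbers $a_l=\nu(A_l)$ are nonincreasing, and $a_0=\PP(\xi_0=j)>0$ does not depend on $k$. We have
\begin{equation}\label{an}
e^{-Ck\log k}\leq a_n\leq e^{-ck\log k}.
\end{equation}
The lower bound comes from \eqref{lowword}, by starting the pattern at $o$. The upper bound comes from \eqref{tail}, since $x^j\geq ck$ on $A_n$ and $h(r)\gtrsim r\log r$.

By \eqref{tail} and \eqref{an}, there is a constant $M$ such that $\nu(\|x\|>Mk)\leq a_n/2$ for all large $k$. Thus
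\begin{equation}\label{half}
\nu\big(A_l\cap\{\bphi\leq C\phi(k)\}\big)\geq a_l/2,\qquad0\leq l\leq n.
\end{equation}
Every neuron has intensity at least $\delta$. On $A_{k+q-1}$ the neuron $i_q$ has received all $k$ spikes of the burst and has not spiked since, so its intensity is at least $c\phi(k)$. Therefore \eqref{entry} and \eqref{half} give
\begin{equation}\label{ratios}
\frac{a_l}{a_{l-1}}\geq\frac c{\phi(k)}\quad(1\leq l\leq k),\qquad\frac{a_l}{a_{l-1}}\geq c\quad(k<l\leq n).
\end{equation}

C) \emph{The function.} Define
\[g_l=\frac{2^{l-k}}{\ell_1(k)}\quad(0\leq l\leq k),\qquad g_{k+q}=\frac1{\ell_{q+1}(k)}\quad(1\leq q\leq m-1),\]
and put $b_l=g_l/a_l$. For large $k$ the sequence $(b_l)$ is increasing. Let $f=b_l$ on $A_l$ for $1\leq l\leq n$, and $f=b_0$ elsewhere. Then $\nu(f)\leq b_0+\sum_lg_l\leq C$, and $|\log f|\leq Ck\log k$ by \eqref{an}.

By \eqref{entry}, $f(Y_0)>f(Y_{-1})$ can occur only when $Y_{-1}\in A_{l-1}$ and $Y_0\in A_l$ for some $l\geq1$, an event of probability $a_l$. Since $\Psi(b,a)\leq a+b\log^+(b/a)$,
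\[Z^{-1}\D(f)\leq\nu(f)+\sum_{l=1}^ng_l\log\frac{b_l}{b_{l-1}}.\]
For $l\leq k$, \eqref{ratios} gives $b_l/b_{l-1}\leq C\phi(k)$, so the $l$th term is at most $C2^{l-k}$. For $l=k+q$ it gives $b_l/b_{l-1}\leq C\ell_q(k)$, so the $l$th term is at most
\[\frac{\log(C\ell_q(k))}{\ell_{q+1}(k)}\leq C.\]
Hence $\D(f)\leq C$.

Finally, \eqref{half} gives $\mu(A_n)\geq ca_n/\phi(k)$, and so
\[\mu(f\one_{A_n})\geq\frac{cg_n}{\phi(k)}=\frac c{\phi(k)\,\ell_m(k)}.\]
We also have $\mu(A_n)\leq Ca_n\leq Ce^{-ck\log k}$ and $\mu(f)\leq C$. The entropy bound follows from \eqref{entlow} with $A=A_n$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thmMain}]
If \eqref{MLS} holds, then $\kappa(1)>0$, and $\phi(r)\gtrsim r$ by Lemma \ref{lemLinear}. Applying \eqref{MLS} to the functions of Proposition \ref{propTest} gives $k\log k\leq C\phi(k)\ell_m(k)$ for all large integers $k$. Monotonicity extends this to real arguments.
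\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thmTime}]
It remains to bound $\kappa(t)$ from above for small $t$. If $m=1$, any fixed nonconstant $f\in\F$ gives $\kappa(t)\leq Ct$. Let $m\geq2$, and take $f$ from Proposition \ref{propTest} with $k=\lceil t^{-1/4}\rceil$. Since $\phi(k)\asymp k$ and $\ell_1(k)/\ell_m(k)\to\infty$,
\[\Ent_\mu(f)\geq c\,\frac{\ell_1(1/t)}{\ell_m(1/t)}.\]
So it suffices to show that $J_t(f)\leq Ct$.

The function $a\mapsto\E(\Psi(f(X_t),a)\mid X_0)$ is minimal at $a=P_tf(X_0)$. Thus \eqref{J} gives $J_t(f)\leq\E\Psi(f(X_t),f(X_0))$. The event $\{\Nt_t=0\}$ contributes nothing. The probability that $X_0=x$ and that the only spike in $[0,t]$ is one of neuron $i$ is at most $t\mu(x)\phi(x^i)$. So $\{\Nt_t=1\}$ contributes at most $t\D(f)\leq Ct$.

On $\{\Nt_t\geq2\}$ we use $\Psi(f(X_t),f(X_0))\leq Ck\log k\,(f(X_0)+f(X_t))$. Integrate over the times and labels of the first two spikes for $f(X_0)$, and of the last two spikes for $f(X_t)$. Using stationarity, and bounding the probabilities of having no other spike by $1$, we get
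\begin{align*}
\E\big[(f(X_0)+f(X_t))\one_{\{\Nt_t\geq2\}}\big]
&\leq\frac{t^2}2\sum_{x,i,i'}\mu(x)\phi(x^i)\phi\big((\Delta_ix)^{i'}\big)\big(f(x)+f(\Delta_{i'}\Delta_ix)\big)\\
&=\frac{Zt^2}2\,\E\big[\bphi(Y_0)\big(f(Y_{-1})+f(Y_1)\big)\big].
\end{align*}
For any $M$, the last expectation is at most
\[2N\phi(Mk)\,\nu(f)+2\sup f\cdot\nu(\bphi^{\,2})^{1/2}\,\nu(\|x\|>Mk)^{1/2}.\]
By \eqref{tail} and $\sup f\leq e^{Ck\log k}$, this is at most $Ck$ if $M$ is a large enough constant. Altogether $J_t(f)\leq Ct+Ct^2k^2\log k\leq Ct$.
\end{proof}

\section{proof of the concentration rate for the invariant measure}\label{secTail}

Both halves of Theorem \ref{thmTail} follow from the estimates of Section \ref{secLSI}. Since $\mu\leq C\nu$ and $\phi(r)\to\infty$, Lemma \ref{lemLyap} gives
\[\limsup_{r\to\infty}\frac{\log\mu(|x|\geq r)}{r\log\phi(r)}\leq-\frac{1-\eta}W\]
for every $\eta\in(0,1)$.

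For the lower bound, let $i$ attain the maximum in \eqref{weights}, and let $\omega$ consist of $n=\lceil r/W\rceil$ copies of $i$. Then $|\Delta_\omega o|\geq nW\geq r$, and \eqref{lowword} gives
\[\log\mu(|x|\geq r)\geq-(n+1)\big(\log\phi(n)+C\big)=-(1+o(1))\frac{r\log\phi(r)}W.\]
This proves the limit. The last assertion of the theorem holds because $\log\phi(r)=O(\log r)$. \qed

\end{document}
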